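\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Lip}{\mathrm{Lip}}

\begin{document}

\title[Arnoldi bounds for inverse heat source problems]{Sharp Arnoldi error bounds for inverse heat source problems with variable coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Recovering a heat source from the final temperature requires the vector $(I-e^{-TA_h})^{-1}g$, where $A_h$ discretizes an elliptic operator on the unit cube with mesh size $1/N$. Let the dimension be $d\ge2$, and let $A_h$ be symmetric and spectrally equivalent to the discrete Laplacian. We prove that, in exact arithmetic, the Arnoldi approximation of rank $k$ has error at most $C\exp(-c(k/N)^{d/(d-1)})\|g\|$, with constants independent of $N$ and $k$. For the standard difference scheme with a diagonal Lipschitz coefficient $a(x)$, and for $N\ll k\ll N^d$, we obtain an explicit asymptotic value $\gamma(a)$ for $c$. If the eigenvalues are polynomially separated, no approximation from the same Krylov space has a better worst-case rate. We show that the coefficients with this property are dense. For them, the rank needed for accuracy $\varepsilon$ is asymptotic to $N(\gamma(a)^{-1}\log(1/\varepsilon))^{1-1/d}$ when $\varepsilon\to0$ and $\log(1/\varepsilon)=o(N^d)$.
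\end{abstract}

\maketitle

\section{Introduction}

Inverse source problems arise when a diffusion process can be observed or prescribed, while the input that drives it is unknown. A basic example on the cube $K=(0,1)^d$ asks for the pair $\{p,u\}$ satisfying
\[
\left\{\begin{array}{l}
\partial_tu-\nabla\cdot(a(x)\nabla u)=f(t,x)+p(x)\quad\text{in }(0,T)\times K,\\[1mm]
u=0\ \text{ on }[0,T]\times\partial K,\qquad u(0,\cdot)=0,\qquad u(T,\cdot)=\varphi,
\end{array}\right.
\]
where $a$ is symmetric and uniformly elliptic. If a difference matrix $A_h$, $h=1/N$, replaces the elliptic operator, Duhamel's formula gives
\[
p_h=-A_h\,b_T(A_h)g,\qquad b_T(x)=\frac1{1-e^{-Tx}},\qquad g=-\varphi_h+\int_0^Te^{-(T-t)A_h}f_h(t)\,dt .
\]
Arjmand and Ashyraliyev \cite{AA} proposed to replace $b_T(A_h)g$ by its Arnoldi approximation of rank $k$. Their main result, \cite[Theorem 3]{AA}, bounds the resulting error $e_k$, and they suggest taking $k=O(N)$ in every dimension.

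Related work falls into three groups. Rational approximations of $x\,b_T(x)$ are developed in \cite{BEG}; they require linear solves and are not considered here. A second group compares the Arnoldi error with the error of conjugate gradients by contour integration \cite{CGMM}, or with the best error in the Krylov space \cite{ACGMM,Sch,CP}. The optimal comparison in \cite{CP} loses a factor of order $N$ in our setting. It concerns Stieltjes functions and their products with $x$, which excludes $b_T$ because of its non-real poles.

The third group is the closest to this paper. Beckermann and Kuijlaars \cite{BK}, building on \cite{Rak}, explained the superlinear convergence of conjugate gradients by potential theory when $k$ is proportional to the size of the matrix. Their rate is sharp under a separation hypothesis on the eigenvalues. Beckermann and Helart \cite{BH} turned their upper bound into an inequality for a single matrix, for a class of eigenvalue distributions that includes power laws.

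The aim of this article is to determine how large $k$ has to be. For $d\ge2$ and every symmetric $A_h$ that is spectrally equivalent to the discrete Laplacian, Theorem \ref{thm:upper} gives
\[
\|e_k\|\le C\exp\bigl(-c\,(k/N)^{d/(d-1)}\bigr)\|g\| .
\]
For the standard scheme with a diagonal Lipschitz coefficient, fixed $T$, and $N\ll k\ll N^d$, Theorem \ref{thm:rate} shows that $c$ can be taken arbitrarily close to
\begin{equation}\label{eq:gamma}
\gamma(a)=\frac{2\pi(d-1)}{d}\Bigl(V_{d-1}\,\max_{\overline K}(\tr a)^{d/2}\int_K\frac{dx}{\sqrt{\det a(x)}}\Bigr)^{-1/(d-1)},
\end{equation}
where $V_j$ is the volume of the unit ball in $\mathbb R^j$. It also shows that no approximation from the Krylov space improves on $\gamma(a)$ if the eigenvalues are polynomially separated. By Theorem \ref{thm:dense}, this separation holds, on all grids at once, for a dense set of such coefficients. For them, accuracy $h^2$ for all data requires a rank of exact order $N(\log N)^{1-1/d}$, so $k=O(N)$ is not enough.

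The extremal measure in our upper bound is taken from \cite{BK,BH}. What we add is a passage from $1/x$ to $b_T$ that loses no power of $N$, a matching lower bound in the whole range $N\ll k\ll N^d$, and the construction of variable coefficients to which that lower bound applies.

Section \ref{sec:pre} collects notation and properties of $A_h$. Section \ref{sec:std} recalls two earlier estimates for $e_k$. Section \ref{sec:arn} contains the three theorems and their proofs.

\section{Preliminaries}\label{sec:pre}

Throughout, $d\ge2$, $N\ge2$, and arithmetic is exact. The letters $c,C$ denote positive constants independent of $N$ and $k$, and $C_d$ depends only on $d$. Their values may change from line to line.

\begin{itemize}
\item Vectors are functions on the $(N-1)^d$ interior grid points, extended by zero to the boundary, with $\langle v,w\rangle=h^d\sum_x v_xw_x$. A star denotes the transpose. For a grid edge $e$ with an interior endpoint, $x_e$ is its midpoint, $j(e)$ is its direction, and $D_e^*v$ is the difference quotient of $v$ along $e$. The discrete Laplacian is $L_h=\sum_eD_eD_e^*$.

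\item The matrix $A_h$ is symmetric and satisfies
\begin{equation}\label{eq:ell}
a_{\min}L_h\preceq A_h\preceq a_{\max}L_h,\qquad 0<a_{\min}\le a_{\max}.
\end{equation}
Its eigenvalues are $\lambda_1\le\lambda_2\le\dots$, the largest is $\rho$, and $\phi_j$ are orthonormal eigenvectors. We call the numbers $\sqrt{\lambda_j}$ \emph{frequencies} and put $n(s)=\#\{j:\lambda_j\le s^2\}$.

\item $\mathcal A$ is the set of fields $a=\diag(a_1,\dots,a_d)$ with positive Lipschitz entries on $\overline K$. The norm $\|a\|_{\Lip}$ is the supremum norm plus the Lipschitz constant. The standard scheme is
\[
A_h(a)=\sum_ea_{j(e)}(x_e)D_eD_e^* ,
\]
and it satisfies \eqref{eq:ell}. We set
\[
W_a=\frac{V_d}{(2\pi)^d}\int_K\frac{dx}{\sqrt{\det a}},\qquad R_a=2N\max_{\overline K}\sqrt{\tr a}.
\]

\item The columns of $Q$ are a basis of $\mathcal K_k=\operatorname{span}\{g,A_hg,\dots,A_h^{k-1}g\}$ with $Q^*Q=I$, and $H=Q^*A_hQ$. The Arnoldi error and the best error are
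\[
e_k=b_T(A_h)g-Q\,b_T(H)Q^*g,\qquad E_k=\min_{v\in\mathcal K_k}\|b_T(A_h)g-v\|\le\|e_k\| .
\]
If $\dim\mathcal K_k<k$, then $\mathcal K_k$ is invariant and $e_k=0$.

\item Let $c_d=\pi V_{d-1}/V_d$. The identity $V_d=2V_{d-1}\int_0^{\pi/2}\sin^d t\,dt$ shows that
\begin{equation}\label{eq:cd}
c_d\ge1,\qquad (d-1)\int_0^1\frac{r^{d-2}\,dr}{\sqrt{1-r^2}}=\frac{\pi d}{2c_d}.
\end{equation}
For $k,R,W>0$ we define
\begin{equation}\label{eq:Phi}
\omega=\omega(k,R,W)=\Bigl(\frac k{c_dWR}\Bigr)^{\frac1{d-1}},\qquad \Phi=\Phi(k,R,W)=\frac{2(d-1)}d\,\frac{k\omega}R .
\end{equation}
Thus $\Phi/2\le k\omega/R\le\Phi$, and $\Phi(k,R_a,W_a)=\gamma(a)(k/N)^{d/(d-1)}$.
\end{itemize}

We need three properties of $A_h$, all obtained by classical methods.

\begin{itemize}
\item[P1.] We have $\lambda_1\ge4da_{\min}$, $\rho\le4da_{\max}N^2$, and $n(s)\le V_d(4\sqrt{a_{\min}})^{-d}s^d$ for all $s>0$.

\item[P2.] Let $A_h=A_h(a)$ with $a\in\mathcal A$, and let $0<\eta<1/10$. There are $c>0$ and positive integers $B,i_0$ such that, for all large $N$,
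\[
\sqrt\rho\le(1+\eta)R_a,\qquad n(s)\le(1+\eta)W_as^d+B\quad(0<s\le cN).
\]
Moreover, if $i\ge i_0$ and $i^3\le(1-\eta)R_a$, the number of frequencies in $J_i=(i^3,(i+1)^3]$ is at least
\[
\int_{J_i}\min\{(1-\eta)dW_at^{d-1},\,cN^{d-1}\}\,dt .
\]

\item[P3.] Let $A_h=A_h(a)$ with $a\in\mathcal A$. Let $(\Lambda_i,\psi_i)$ be the ordered Dirichlet eigenpairs of $A(a)=-\nabla\cdot(a\nabla)$, orthonormal in $L^2(K)$. Then
\[
\|\psi_i\|_{C^{1,1/2}(\overline K)}\le C(1+\Lambda_i)^C,\qquad |\lambda_i^{-1}-\Lambda_i^{-1}|\le Ch,
\]
the latter for $i\le(N-1)^d$. Here $C$ depends only on $d$ and on upper bounds for $\|a\|_{\Lip}$ and $1/a_{\min}$.
\end{itemize}

\noindent{\bf Proof of P1.} The eigenvalues of $L_h$ are $\sum_j4N^2\sin^2(\pi l_j/2N)$ with $1\le l_j\le N-1$. They lie between $4|l|^2$ and $4dN^2$. A ball of radius $r$ about the origin contains at most $2^{-d}V_dr^d$ points with positive integer coordinates. Now apply the min-max principle. \hfill$\square$

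\medskip\noindent{\bf Proof of P2.} The bound for $\rho$ follows from Gershgorin's theorem. For $x\in K$ and $\xi\in[0,\pi N]^d$ put $\zeta_j=2N\sin(\xi_j/2N)$ and
\[
\sigma(x,\xi)=\Bigl(\sum_ja_j(x)\zeta_j^2\Bigr)^{1/2},\qquad \mathcal N(s)=\Bigl(\frac{1-h}\pi\Bigr)^d\vol\{(x,\xi):\sigma\le s\}.
\]
We first show by Dirichlet--Neumann bracketing that
\begin{equation}\label{eq:weyl}
\mathcal N(s-C\sqrt s)\le n(s)\le\mathcal N(s+C\sqrt s),\qquad1\le s\le R_a .
\end{equation}
Split $\{1,\dots,N-1\}$ into $r=\lceil\sqrt s\,\rceil$ runs whose lengths differ by at most one. This divides the grid into blocks. To a block with $m_1\times\dots\times m_d$ points we assign the corresponding box with sides $m_j/(N-1)$, so that the boxes tile $K$. On each edge leaving a block use $0\le(v_x-v_y)^2\le2v_x^2+2v_y^2$, and freeze $a$ at a point $x'$ of each box. Up to factors $(1+C/r)^{\pm1}$, this encloses $A_h$ between two direct sums of separable operators. On a block, their frequencies are $\sigma(x',\xi)$ with $\xi_j=\pi Nl_j/m_j$. Here $0\le l_j<m_j$ for the lower operator and $1\le l_j\le m_j$ for the upper one.

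These points $\xi$ are the lower and the upper corners of cells of diameter at most $Cr$ that tile $[0,\pi N]^d$. The product of a box and one of its cells has volume $(\pi/(1-h))^d$. Any two values of $\sigma$ on it satisfy $\sigma'\le(1+C/r)\sigma''+Cr$. Since $s/r+r\le3\sqrt s$, counting these products gives \eqref{eq:weyl}.

If $s\le cN$ with $c$ small, the ratios $\zeta_j/\xi_j$ are close to one on $\{\sigma\le 2s\}$. Hence \eqref{eq:weyl} gives $n(s)\le(1+\eta)W_as^d$ for $s_*\le s\le cN$, with $s_*$ independent of $N$. Smaller $s$ are covered by $B$.

For the lower bound, change variables to $\zeta\in[0,2N]^d$ and use $d\xi\ge d\zeta$. For $t\le2N\sqrt{a_{\min}}$, the restriction $\zeta_j\le2N$ is inactive on $\{\sigma\le t\}$, so $d\mathcal N\ge(1-h)^ddW_at^{d-1}dt$ there. For $t\le(1-\eta/2)R_a$ it is still inactive on the set
\[
\sqrt{\tr a(x)}\ge(1-\eta/4)\max\sqrt{\tr a},\qquad \min_j\zeta_j\ge(1-\eta/4)\max_j\zeta_j ,
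\]
and homogeneity in $\zeta$ gives $d\mathcal N\ge ct^{d-1}dt$. Therefore
\[
d\mathcal N\ge\min\{(1-h)^ddW_at^{d-1},cN^{d-1}\}\,dt\quad\text{on }[0,(1-\eta/2)R_a].
\]
For large $N$ the intervals $J_i$ in question lie in this range. They have length at least $3i^2$, while \eqref{eq:weyl} costs only a length $O(i^{3/2})$ at each end. The claim follows for large $i_0$, after decreasing $c$. \hfill$\square$

\medskip\noindent{\bf Proof of P3.} Reflect $a$ evenly and solutions oddly across the faces of $K$. Since $a$ is diagonal, $A(a)w=F$ becomes a periodic equation with Lipschitz coefficients. Interior regularity \cite[Chapters 8 and 9]{GT} gives
\[
\|w\|_{W^{2,q}}\le C(q)(\|F\|_{L^q}+\|w\|_{L^q}),\qquad 2\le q<\infty .
\]
Finitely many applications of this estimate and of Sobolev's embedding prove the first claim.

Let $\Lambda_i'$ be the eigenvalues for linear finite elements on the Kuhn triangulation of the grid. By $H^2$ regularity and the Aubin--Nitsche estimate \cite[Chapter 5]{BS}, the exact and the finite element solution operators differ by at most $Ch^2$ in norm on $L^2$. Both are compact and self-adjoint, so $|1/\Lambda_i'-1/\Lambda_i|\le Ch^2$.

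Now identify a grid function $v$ with its piecewise linear interpolant. On each simplex, $\partial_jv=D_e^*v$ for the unique edge $e$ of the simplex in direction $j$. The simplices containing a given grid edge have total volume $h^d$. Thus
\[
\int_K a\nabla v\cdot\nabla v=(1+O(h))\langle A_hv,v\rangle .
\]
Quadrature at the vertices gives $\bigl|\|v\|_{L^2}^2-\|v\|^2\bigr|\le Ch^2\|\nabla v\|_{L^2}^2$. The two reciprocal Rayleigh quotients therefore differ by $O(h)$, and the min-max principle yields $|1/\lambda_i-1/\Lambda_i'|\le Ch$. \hfill$\square$

\section{Standard error estimates}\label{sec:std}

\subsection{Truncation of the geometric series}
Let $0<\beta<1$ and $m=\lfloor k^\beta\rfloor$, and let $\theta_1$ be the smallest eigenvalue of $H$. The estimate stated in \cite[Theorem 3]{AA} is
\[
\frac{\|e_k\|}{\|g\|}\le\frac{N^de^{-T\lambda_1m}}{(1-e^{-T\lambda_1})^{m+1}}+\frac{Cke^{-T\theta_1m}}{(1-e^{-T\theta_1})^{m+1}}+10(m-1)e^{-4k^{2-\beta}/(5\rho)} .
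\]
The first term decreases with $m$ only if $T\lambda_1>\log2$. Since $\rho$ is of order $N^2$, the last term tends to zero only if $k\gg N^{2/(2-\beta)}$.

\subsection{Approximation on the spectral interval}
The classical bound, see e.g.\ \cite{CGMM}, is
\[
\|e_k\|\le2\|g\|\min_{\deg q<k}\ \max_{[\lambda_1,\rho]}|b_T-q| .
\]
Because $b_T$ has a pole at zero, its convergence factor is $(\sqrt\rho-\sqrt{\lambda_1})/(\sqrt\rho+\sqrt{\lambda_1})$. The exponent is thus linear in $k/N$. This bound does not use the fact that $A_h$ has few small eigenvalues.

\section{Arnoldi approximation}\label{sec:arn}

\subsection{An upper bound for general coefficients}

The result of this subsection is Theorem \ref{thm:upper}, for which we need three lemmas. The first compares the divided differences of $b_T$ with those of $1/x$, which equal $(-1)^m/(x_0\cdots x_m)$.

\begin{lem}\label{lem:dd}
Let $m\ge1$, $x_0,\dots,x_m>0$, and $\vartheta=\min_ix_i$. Then
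\[
\frac{\vartheta}{e^{T\vartheta}-1}\le(-1)^m\,x_0\cdots x_m\;b_T[x_0,\dots,x_m]\le\frac{\vartheta}{1-e^{-T\vartheta}} .
\]
\end{lem}

\begin{proof}
By continuity we may assume that the nodes are distinct. Let $\Psi$ be the convolution of the probability densities $x_ie^{-x_it}$ on $[0,\infty)$. Partial fractions of its Laplace transform give
\[
\Psi(t)=x_0\cdots x_m\sum_i\frac{e^{-x_it}}{\prod_{j\ne i}(x_j-x_i)},\qquad\Psi(0)=0 .
\]
Since $b_T(x)=\sum_{l\ge0}e^{-lTx}$, the quantity to be estimated is $S=\sum_{l\ge1}\Psi(lT)$. One factor of the convolution is $\vartheta e^{-\vartheta t}$, so $e^{\vartheta t}\Psi(t)$ is nondecreasing. For $0\le t\le T$ and $l\ge1$ we get
\[
\Psi(lT+t)\ge e^{-\vartheta t}\Psi(lT),\qquad\Psi(lT-t)\le e^{\vartheta t}\Psi(lT).
\]
Integrating in $t$ and summing in $l$ gives $S(1-e^{-T\vartheta})/\vartheta\le1\le S(e^{T\vartheta}-1)/\vartheta$.
\end{proof}

The next two lemmas hold for any symmetric positive definite matrix $A_h$.

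\begin{lem}\label{lem:red}
Let $\Omega>0$, and let $P$ be a real polynomial of degree less than $k$ with $P(0)=1$ that vanishes at all eigenvalues below $\Omega^2$. Then
\[
\|e_k\|\le b_T(\lambda_1)\,\Omega^{-1}\|A_h^{1/2}P(A_h)g\| .
\]
\end{lem}

\begin{proof}
We may assume $\dim\mathcal K_k=k$. Let $\theta_1<\dots<\theta_k$ be the eigenvalues of $H$, and put $\chi(x)=\prod_j(1-x/\theta_j)$. It is standard that $\chi(A_h)g\perp\mathcal K_k$, and that $Qb_T(H)Q^*g=q(A_h)g$, where $q$ has degree less than $k$ and interpolates $b_T$ at the $\theta_j$; see \cite{Saad}. For $x\ge\lambda_1$ we have $\lambda_1\le\min(x,\theta_1)\le\sqrt{x\theta_1}$, so Lemma \ref{lem:dd} yields
\[
|b_T(x)-q(x)|=\bigl|b_T[\theta_1,\dots,\theta_k,x]\bigr|\prod_j|x-\theta_j|\le b_T(\lambda_1)\sqrt{\theta_1/x}\;|\chi(x)| .
\]
Put $y=P(A_h)g$. Since $(P-\chi)/x$ is a polynomial of degree less than $k$, the vectors $A_h^{-1/2}\chi(A_h)g$ and $A_h^{-1/2}(y-\chi(A_h)g)$ are orthogonal. Hence
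\[
\|A_h^{-1/2}\chi(A_h)g\|\le\|A_h^{-1/2}y\|\le\Omega^{-1}\|y\| .
\]
Finally, $y\in\mathcal K_k$ implies $\sqrt{\theta_1}\,\|y\|\le\|A_h^{1/2}y\|$. Combining the three estimates proves the lemma.
\end{proof}

We now describe the measure used for both the upper and the lower bound; compare \cite[Example 1.9]{BH}. For a measure $\mu$ on the frequency axis write
\[
U_\mu(z)=\int\log|1-z/t^2|\,d\mu(t).
\]
For $0<u<v$ let $\nu_{u,v}$ be the probability measure on $(u,v)$ with density
\[
\frac{2t}{\pi\sqrt{(t^2-u^2)(v^2-t^2)}} .
\]
In the variable $t^2$ it is the equilibrium measure of $[u^2,v^2]$. Therefore $U_{\nu_{u,v}}=G_{u,v}-G_{u,v}(0)$, where the Green function $G_{u,v}\ge0$ is given by
\[
\cosh G_{u,v}(z)=\frac{|z-u^2|+|z-v^2|}{v^2-u^2}.
\]
In particular $G_{u,v}(0)=\log\frac{v+u}{v-u}$. For $u^2\le x\le v^2$ and $\delta>0$ it follows that
\begin{equation}\label{eq:green}
\frac{2u}v\le G_{u,v}(0)\le\frac{2u}{v-u},\qquad G_{u,v}(x+\mathrm i\delta)\le2\sqrt{\frac{\delta}{v^2-u^2}} .
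\end{equation}
For $m>0$ and $0<\Omega\le v$ define
\[
\mu_{m,\Omega,v}=\int_0^\Omega\nu_{u,v}\,d\kappa(u),\qquad\kappa(u)=m(u/\Omega)^{d-1}.
\]
This measure has mass $m$, and $\int u\,d\kappa=\frac{d-1}dm\Omega$. By \eqref{eq:cd}, its density on $(0,v)$ is
\begin{equation}\label{eq:dens}
\frac{d\,m\,w(t/\Omega)}{c_d\sqrt{v^2-t^2}},\qquad w(r)=r^{d-1}\ \text{ for }r\le1,\qquad0<w(r)\le1\ \text{ for }r\ge1 .
\end{equation}
The last inequality holds because $t/\sqrt{t^2-u^2}$ decreases in $t$.

\begin{lem}\label{lem:upper}
Let $B\ge0$ be an integer and let $\omega,\Phi$ be given by \eqref{eq:Phi}. Assume $\rho\le R^2$, $\omega\le R$, $\Phi\ge8B+12$, and $n(s)\le Ws^d+B$ for $0<s\le\omega$. Then
\[
\|e_k\|\le C(d,B)\,b_T(\lambda_1)\,(1+\omega^2/\lambda_1)^B\,\Phi^2e^{-\Phi}\|g\| .
\]
\end{lem}

\begin{proof}
Let $l=\lceil R/\omega\rceil$. The Fej\'er polynomial $F$, defined by
\[
F(R^2\sin^2t)=\Bigl(\frac{\sin lt}{l\sin t}\Bigr)^2,
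\]
has degree $l-1\le R/\omega$. It satisfies $F(0)=1$ and $0\le F(x)\le\min(1,\omega^2/x)$ on $(0,R^2]$. Put $m=k-1-B-(B+2)(l-1)$ and $\Omega=\omega(m,R,W)$. Then $k-m\le(2B+3)R/\omega\le k/2$, so $\omega/2\le\Omega\le\omega$. Since $\Phi$ is convex in $k$ with derivative $2\omega/R$,
\[
\Phi(m,R,W)\ge\Phi-4B-6 .
\]

Let $\mu=\mu_{m,\Omega,R}$ and $M(y)=\mu((0,\sqrt y\,])$. By \eqref{eq:dens}, $M(y)\ge Wy^{d/2}$ for $y\le\Omega^2$. Define $y_j\in(0,R^2]$ by $M(y_j)=j$, and let $P_0(x)=\prod_{j=1}^m(1-x/y_j)$.

We estimate $P_0$ by a rounding argument from \cite[Chapter X]{Koo}. Fix $x\in[\Omega^2,R^2]$ and put $z=x+\mathrm iR^2/k^2$. The function $\ell(y)=\log|1-z/y|$ decreases to its minimum $\log(\operatorname{Im}z/|z|)$ and then increases to zero. Integration by parts gives
\[
\log|P_0(z)|-U_\mu(z)=\int_0^\infty(M-\lfloor M\rfloor)\,\ell'\,dy\le\log\frac{|z|}{\operatorname{Im}z}\le\log\Bigl(1+\frac{\Phi^2x}{\omega^2}\Bigr).
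\]
By \eqref{eq:green} and \eqref{eq:cd}, $U_\mu(z)\le C_d-\Phi(m,R,W)$. The zeros of $P_0$ are real, so $|P_0(x)|\le|P_0(z)|$. Hence
\begin{equation}\label{eq:P0}
|P_0(x)|\le C(d,B)\,\Phi^2e^{-\Phi}\,x/\omega^2,\qquad\Omega^2\le x\le R^2 .
\end{equation}

If $j>B$ and $\lambda_j<\Omega^2$, then $j-B\le W\lambda_j^{d/2}\le M(\lambda_j)$, so $y_{j-B}\le\lambda_j$. Move each such zero $y_{j-B}$ to $\lambda_j$, and call the resulting product $P_1$. No factor increases in modulus on $[\Omega^2,R^2]$, so $P_1$ also satisfies \eqref{eq:P0}. The polynomial
\[
P(x)=P_1(x)\,F(x)^{B+2}\prod_{j\le B,\ \lambda_j<\Omega^2}(1-x/\lambda_j)
\]
is admissible in Lemma \ref{lem:red}. On $[\Omega^2,R^2]$ it obeys
\[
|P(x)|\le C(d,B)(1+\omega^2/\lambda_1)^B\Phi^2e^{-\Phi}\,\omega^2/x .
\]
Since $\Omega^{-1}\sqrt x\,\omega^2/x\le4$ on this interval, Lemma \ref{lem:red} completes the proof.
\end{proof}

\begin{thm}\label{thm:upper}
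Let $d\ge2$ and let the symmetric matrix $A_h$ satisfy \eqref{eq:ell}. For all $T>0$, $N\ge2$, $k\ge1$ and $g$,
\[
\|e_k\|\le C_d\,\frac{(1+\Phi)^2e^{-\Phi}}{1-e^{-T\lambda_1}}\,\|g\|,\qquad
\Phi=\frac{2(d-1)}{d\,(\pi V_{d-1})^{1/(d-1)}}\Bigl(\frac{2k}N\sqrt{\frac{a_{\min}}{d\,a_{\max}}}\Bigr)^{\frac d{d-1}} .
\]
\end{thm}

\begin{proof}
Take $W=V_d(4\sqrt{a_{\min}})^{-d}$ and $R=2N\sqrt{da_{\max}}$, so that \eqref{eq:Phi} gives the stated $\Phi$. If $\Phi<12$, use $\|e_k\|\le2b_T(\lambda_1)\|g\|$. If $\omega>R$, then by P1 the size of $A_h$ is at most $WR^d<k/c_d\le k$, and $e_k=0$. Otherwise, P1 allows us to apply Lemma \ref{lem:upper} with $B=0$.
\end{proof}

\begin{rmk}
The error in the source is $\|A_he_k\|\le\rho\|e_k\|$. For fixed $T$ and any fixed $q>0$, a rank $k=O(N(\log N)^{1-1/d})$ therefore gives both $b_T(A_h)g$ and $p_h$ with error at most $h^q\|g\|$. As in \cite[Theorem 3]{AA}, the vector $g$ is regarded as given.
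\end{rmk}

\subsection{The exact rate for diagonal coefficients}

From now on $A_h=A_h(a)$ with $a\in\mathcal A$, and $T$ is fixed. In this subsection $N\to\infty$, and $k$ depends on $N$ in such a way that
\begin{equation}\label{eq:regime}
k/N\to\infty,\qquad k/N^d\to0 .
\end{equation}
We call $a$ \emph{separated} if there are $c,C>0$ such that
\begin{equation}\label{eq:sep}
\lambda_{j+1}-\lambda_j\ge c\,(1+\lambda_{j+1})^{-C}\qquad\text{for all }N\ge2\text{ and all }j .
\end{equation}
Following Greenbaum's approach to conjugate gradients \cite{Gre}, we derive the lower bound from interpolation on a subset of the spectrum. The next lemma selects this subset.

\begin{lem}\label{lem:nodes}
Let $a$ be separated, assume \eqref{eq:regime}, and put $\Phi=\gamma(a)(k/N)^{d/(d-1)}$. Fix $0<\eta<1/10$. For all large $N$ there are frequencies $1<s_0<\dots<s_m$, with $m\ge k$ and with $s_0$ bounded independently of $N$, such that
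\[
\Pi_i:=\prod_{j\ne i}\Bigl|1-\frac{s_i^2}{s_j^2}\Bigr|\ge\exp\bigl(-(1+C_d\eta)\Phi+s_i^{3/4}\bigr),\qquad0\le i\le m .
\]
\end{lem}

\begin{proof}
Write $R=R_a$, $W=W_a$, $\omega=\omega(k,R,W)$ and $\tau=k/R=c_dW\omega^{d-1}$. By \eqref{eq:regime}, $\omega,\tau\to\infty$, $\omega=o(N)$ and $\tau=o(N^{d-1})$. The constants $c,C$ may depend on $a$ and $\eta$.

{\bf Step 1: a measure with large potential.} Put $\Omega=(1-3\eta)^{-2/(d-1)}\omega$, so that $\Omega\le\eta R$ for large $N$. Let $\mu_1$ be the average of $\mu_{k,\Omega,v}$ over $v\in[(1-2\eta)R,(1-\eta)R]$. Green functions are nonnegative, so \eqref{eq:green} gives $U_{\mu_1}\ge-(1-3\eta)^{-3}\Phi$ everywhere.

Let $\mu_2$ have density $\eta dW\omega^{d-1}(t/\omega)^{-1/6}$ on $[\omega,3R/4]$. The function $\log|1-r^{-2}|$ has integral zero on $(0,\infty)$, and it changes sign only at $r=1/\sqrt2$, from positive to negative. Hence
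\[
I_0=\int_0^\infty\log|1-r^{-2}|\,r^{-1/6}dr>0 .
\]
Let $0<s\le R$ and $\xi=s/\omega$. Since $\log|1-s^2/t^2|<0$ for $t>3R/4$,
\[
U_{\mu_2}(s^2)\ge\eta dW\omega^d\Bigl(I_0\xi^{5/6}-\int_0^1\log(1+\xi^2/r^2)\,r^{-1/6}dr\Bigr).
\]
The last integral is $O(\log(2+\xi))$, and $W\omega^d/\Phi$ depends only on $d$. Thus $\mu=\mu_1+\mu_2$ satisfies
\begin{equation}\label{eq:pot}
U_\mu(s^2)\ge-(1+C_d\eta)\Phi+C_d^{-1}\eta\,\Phi\,(s/\omega)^{5/6},\qquad0<s\le R .
\end{equation}

{\bf Step 2: choice of the frequencies.} Averaging over $v$ removes the singularity in \eqref{eq:dens}, so the density $\mu_1'$ is at most $C\tau$. Moreover, $\mu_1'(t)\le(1-3\eta)dWt^{d-1}$ for all $t$. For $t\le\eta R$ this follows from \eqref{eq:dens} and $\sqrt{v^2-t^2}\ge(1-3\eta)R$. For larger $t$ it follows from $\tau=o(N^{d-1})$. Consequently
\[
\mu'(t)\le\min\{(1-2\eta)dWt^{d-1},\,C\tau\},
\]
and $\mu$ is supported in $[0,(1-\eta)R]$. Also, \eqref{eq:dens} gives $\mu'(t)\ge(1-3\eta)^2dWt^{d-1}$ for $t\le\Omega$.

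Fix $i_1\ge i_0$ with $\eta dWi_1^{3(d-1)}\ge1$, and put $M(t)=\mu((0,t])$. For each $i\ge i_1$ select
\[
\lfloor M((i+1)^3)\rfloor-\lfloor M(i^3)\rfloor
\]
frequencies in $J_i$. This number is at most $\int_{J_i}(\mu'+1)\,dt$, and it vanishes if $i^3\ge(1-\eta)R$. By P2 the selection is possible for large $N$, and by \eqref{eq:sep} the selected frequencies are distinct. They lie in $(1,R]$. One of them lies in $J_{i_1}$, because $\mu(J_{i_1})\ge1$. Their number is at least $k+\mu_2(\mathbb R)-C$, which exceeds $k$ for large $N$.

Let $D(t)$ be the number of selected frequencies in $(0,t]$ minus $M(t)$. It is bounded at the points $i^3$, and $|J_i|\le Ci^2$. Hence
\begin{equation}\label{eq:disc}
|D(t)|\le C\tau t^{2/3},\qquad t\ge1 .
\end{equation}

{\bf Step 3: the discretization error.} Fix $s=s_i$. By \eqref{eq:sep} there is $L=C\log(2s)$ such that $\log|1-s^2/s_j^2|\ge-L$ for all $j\ne i$. (For $s_j\ge2s$ this is immediate.) Put
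\[
\ell(t)=\max\{\log|1-s^2/t^2|,\,-L\}.
\]
Then $\log\Pi_i=\sum_j\ell(s_j)+L$ and $\int\ell\,d\mu\ge U_\mu(s^2)$. Integration by parts on $(1,\infty)$ gives
\[
\log\Pi_i\ge U_\mu(s^2)-\int_0^1\ell\,d\mu-\ell(1)D(1)-\int_1^\infty D\,\ell'\,dt .
\]
On $(0,1]$ we have $\ell(t)\le2\log(s/t)$ and $\mu'\le C$. The function $\ell$ is monotone on each side of $s$, so $|\ell(1)|$ and the variation of $\ell$ on $[1,2s]$ are at most $C\log(2s)$. For $t\ge2s$ we have $|\ell'(t)|\le3s^2/t^3$. Using \eqref{eq:disc} we obtain
\[
\log\Pi_i-s^{3/4}\ge U_\mu(s^2)-C\tau s^{2/3}\log(2s)-s^{3/4}\ge U_\mu(s^2)-C\tau s^{3/4}.
\]
Finally, $\tau s^{3/4}\le\omega^{-1/4}\Phi\,(1+(s/\omega)^{5/6})$. Since $\omega\to\infty$, the lemma follows from \eqref{eq:pot}.
\end{proof}

\begin{thm}\label{thm:rate}
Let $d\ge2$, $a\in\mathcal A$ and $T>0$ be fixed, and assume \eqref{eq:regime}. Let the data $g$, which may depend on $N$, satisfy $\|g\|\le1$. Let $\gamma(a)$ be given by \eqref{eq:gamma}.
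\begin{itemize}
\item[(i)] We have $\|e_k\|\le\exp\bigl(-(\gamma(a)-o(1))(k/N)^{d/(d-1)}\bigr)$, uniformly in $g$.
\item[(ii)] If $a$ is separated and $|\langle g,\phi_j\rangle|\ge c\exp(-\lambda_j^{1/3})$ for all $j$ and $N$, then
\[
\lim_{N\to\infty}\frac{\log\|e_k\|}{(k/N)^{d/(d-1)}}=\lim_{N\to\infty}\frac{\log E_k}{(k/N)^{d/(d-1)}}=-\gamma(a).
\]
\end{itemize}
\end{thm}

\begin{proof}
(i) Take $R=(1+\eta)R_a$ and $W=(1+\eta)W_a$. Since $\omega=o(N)$ and $\Phi\to\infty$, P2 shows that Lemma \ref{lem:upper} applies for large $N$. The factor in front of $e^{-\Phi}$ grows at most like a power of $\Phi$, because $\lambda_1\ge4da_{\min}$ and $\Phi$ is proportional to $\omega^d$. Now let $\eta\to0$.

(ii) Choose $q$ of degree less than $k$ with $E_k=\|(b_T-q)(A_h)g\|$. Let $x_i=s_i^2$, with $s_i$ and $\Phi$ as in Lemma \ref{lem:nodes}. The assumption on $g$ gives $|(b_T-q)(x_i)|\le CE_k\exp(s_i^{2/3})$. Since $m\ge k$, we have $q[x_0,\dots,x_m]=0$. Lemmas \ref{lem:dd} and \ref{lem:nodes} now give
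\begin{align*}
\frac{x_0}{e^{Tx_0}-1}&\le x_0\cdots x_m\,\bigl|(b_T-q)[x_0,\dots,x_m]\bigr|\le\sum_i\frac{x_i\,|(b_T-q)(x_i)|}{\Pi_i}\\
&\le CE_k\,e^{(1+C_d\eta)\Phi}\sum_is_i^2\exp\bigl(s_i^{2/3}-s_i^{3/4}\bigr).
\end{align*}
By P1 the last sum is bounded independently of $N$. The left-hand side is bounded away from zero because $x_0$ is bounded. Thus $E_k\ge c\,e^{-(1+C_d\eta)\Phi}$ for large $N$. As $\eta$ is arbitrary, the claim follows from $E_k\le\|e_k\|$ and (i).
\end{proof}

\begin{cor}\label{cor:rank}
Let $a\in\mathcal A$ be separated and $T>0$ be fixed. Let $\varepsilon=\varepsilon_N\to0$ with $\log(1/\varepsilon)=o(N^d)$. The smallest $k$ such that $\|e_k\|\le\varepsilon\|g\|$ for all $g$ is
\[
(1+o(1))\,N\Bigl(\frac{\log(1/\varepsilon)}{\gamma(a)}\Bigr)^{1-1/d}.
\]
The same holds with $E_k$ in place of $\|e_k\|$.
\end{cor}

\begin{proof}
For $0<\eta<1$ put $k_\pm=\lfloor(1\pm\eta)N(\log(1/\varepsilon)/\gamma(a))^{1-1/d}\rfloor$. Both sequences satisfy \eqref{eq:regime}. By Theorem \ref{thm:rate}(i), the rank $k_+$ suffices for large $N$. By P1, the vector $\sum_j\exp(-\lambda_j^{1/3})\phi_j$ has bounded norm, so its normalization is admissible in (ii). For this vector, $E_k\ge E_{k_-}>\varepsilon$ for all $k\le k_-$ when $N$ is large.
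\end{proof}

\begin{rmk}
The lower bound is not caused by rough data. For the vector just used, $\|A_h^qg\|$ is bounded independently of $N$ for every $q$.
\end{rmk}

\begin{rmk}
Some hypothesis on $a$ is needed in (ii). In Lemma \ref{lem:upper} it suffices to count distinct eigenvalues, since $A_h$ may be restricted to the invariant subspace generated by $g$. For $d=2$ and $a=I$, the symmetry $l_1\leftrightarrow l_2$ leaves at most $n(s)/2+s$ distinct frequencies in $(0,s]$. Then (i) holds with $2\gamma(a)$ in place of $\gamma(a)$.
\end{rmk}

\subsection{Density of separated coefficients}

It remains to show that \eqref{eq:sep} can be achieved near any coefficient. Generic simplicity of eigenvalues is classical \cite{Uhl}, but we need polynomial gaps on all grids simultaneously. The tool is Minami's estimate \cite{Min}, which we include with the proof of Combes, Germinet and Klein \cite{CGK}. Eigenvalues are counted with multiplicity, so a multiple eigenvalue gives a gap of zero.

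\begin{lem}\label{lem:minami}
Let $S_0$ be a symmetric $n\times n$ matrix, and let $u_1,\dots,u_m\in\mathbb R^n$ satisfy $\alpha I\preceq\sum_lu_lu_l^*\preceq\beta I$ with $\alpha>0$. Let $t_1,\dots,t_m$ be independent and uniform on $[0,1]$. For $0<\delta\le\beta$, the probability that $S=S_0+\sum_lt_lu_lu_l^*$ has two eigenvalues within distance $\delta$ is at most $4nm^2\beta\delta/\alpha^2$.
\end{lem}

\begin{proof}
Let $J$ be an interval and $Z=\tr\mathbf 1_J(S)$. As functions of $t_l$, the ordered eigenvalues $\sigma_i$ of $S$ are nondecreasing, and $\sum_i\mathbf 1_J(\sigma_i)\sigma_i'=u_l^*\mathbf 1_J(S)u_l$ almost everywhere. By interlacing, their ranges overlap only at endpoints. Hence
\[
\int_0^1u_l^*\mathbf 1_J(S)u_l\,dt_l\le|J| .
\]
Since $Z\le\alpha^{-1}\sum_lu_l^*\mathbf 1_J(S)u_l$, we get $\mathbb EZ\le m|J|/\alpha$.

Let $Z_l$ be the count obtained when $t_l$ is replaced by an independent copy. Then $Z-1\le Z_l$ by interlacing, and $Z_l$ does not depend on $t_l$. Integrating first in $t_l$ gives
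\[
\mathbb E[Z(Z-1)]\le\alpha^{-1}\sum_l\mathbb E[u_l^*\mathbf 1_J(S)u_l\,Z_l]\le(m|J|/\alpha)^2 .
\]
Each eigenvalue of $S$ exceeds the corresponding eigenvalue of $S_0$ by an amount in $[0,\beta]$. Thus there is a fixed family of at most $2n\beta/\delta$ intervals of length $2\delta$ such that any two eigenvalues within distance $\delta$ lie in one of them. Summing $\mathbb P(Z\ge2)\le2(m\delta/\alpha)^2$ over this family proves the lemma.
\end{proof}

\begin{lem}\label{lem:split}
Let $\mathcal B\subset\mathcal A$ be a set on which $\|a\|_{\Lip}$ and $1/a_{\min}$ are bounded. There are $M,X_0\ge1$ with the following property. For every $a\in\mathcal B$ and $X\ge X_0$ there is a diagonal field $\tilde a\succeq0$ with $\|\tilde a\|_{\Lip}\le1/X$ such that, for every $N\ge2$, the eigenvalues of $A_h(a+\tilde a)$ in $(0,X]$ have gaps at least $X^{-M}$.
\end{lem}

\begin{proof}
Constants depend only on $\mathcal B$ and $d$, and $X$ is large. We write $a[v,w]=\int_Ka\nabla v\cdot\nabla w$.

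{\bf Step 1: the differential operator.} Let $E$ be the span of the eigenfunctions $\psi_1,\dots,\psi_n$ of $A(a)$ with $\Lambda_i\le4X$. Comparison with the Laplacian gives $1\le n\le X^C$. For $x\in\overline K$ and $1\le j\le d$ put $u(x,j)=(\partial_j\psi_i(x))_{i\le n}$. By Poincar\'e's inequality,
\[
\sum_j\int_K(y^*u(x,j))^2dx\ge|y|^2,\qquad y\in\mathbb R^n .
\]
In particular these vectors span $\mathbb R^n$. Choose $u_l=u(x_l,j_l)$, $1\le l\le n$, to maximize $|\det(u_1,\dots,u_n)|$. By Cramer's rule every $u(x,j)$ is a combination of the $u_l$ with coefficients in $[-1,1]$. Hence $|y|^2\le dn\sum_l(y^*u_l)^2$. Together with P3 this gives
\[
X^{-C}I\preceq\sum_lu_lu_l^*\preceq X^CI .
\]

Let $0<r<1/2$; the constants below do not depend on $r$. Choose hat functions $\beta_l\ge0$ supported within distance $r$ of $x_l$, with
\[
\int_K\beta_l=r^{d+2},\qquad\|\beta_l\|_\infty\le Cr^2,\qquad\|\beta_l\|_{\Lip}\le Cr .
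\]
For $t_l\in[0,1]$, let $a'$ be the diagonal field with entries $a_j'=\sum_{l:\,j_l=j}t_l\beta_l$. By the H\"older bound in P3, the matrix of the form $(a+a')[\cdot,\cdot]$ on $E$ differs in norm by at most $r^{d+5/2}X^C$ from
\[
S=\diag(\Lambda_1,\dots,\Lambda_n)+r^{d+2}\sum_lt_lu_lu_l^* .
\]
By Lemma \ref{lem:minami} we can fix the $t_l$ so that all gaps of $S$ are at least $r^{d+2}X^{-C}$.

Next we control the coupling with $E^\perp$. Let $v\in E$, and let $w\in H_0^1(K)$ be $L^2$-orthogonal to $E$. Then $a[v,w]=0$, $a[w,w]\ge4X\|w\|_{L^2}^2$, and
\[
2|a'[v,w]|\le\tfrac12a[w,w]+C\|a'\nabla v\|_{L^2}^2\le\tfrac12a[w,w]+r^{d+4}X^C\|v\|_{L^2}^2 .
\]
Therefore
\[
(a+a')[v+w,v+w]\ge(a+a')[v,v]-r^{d+4}X^C\|v\|_{L^2}^2+2X\|w\|_{L^2}^2 .
\]
By the min-max principle, each eigenvalue of $A(a+a')$ below $2X$ has index at most $n$, and it is within $r^{d+4}X^C$ of the Ritz value on $E$ with the same index. Take $r=X^{-q}$ with a sufficiently large constant $q$. Both errors are then negligible compared with the gaps of $S$, and $\|a'\|_{\Lip}\le1/(2X)$. So the eigenvalues of $A(a+a')$ below $2X$ have gaps at least $X^{-M_1}$, for a constant $M_1\ge1$.

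{\bf Step 2: fine grids.} Put $Y=X^{M_1+3}$ and let $N\ge Y$. Apply P3 to $a+a'$. For each eigenvalue of $A_h(a+a')$ in $(0,X]$, the eigenvalue of $A(a+a')$ with the same index is below $2X$, and the two differ by at most $CX^2/Y$. Hence these discrete eigenvalues have gaps at least $X^{-M_1}/2$.

{\bf Step 3: coarse grids.} Consider the edge midpoints of all grids with $N<Y$. Their coordinates are fractions with denominators below $2Y$, so distinct midpoints are at least $(2Y)^{-2}$ apart. At each of them place a hat function of height $Y^{-4}$ and radius $(8Y^2)^{-1}$, multiplied by an independent uniform variable in $[0,1]$. Let $a''$ be the sum of these functions times the identity. Then $\|a''\|_{\Lip}\le9Y^{-2}$.

On a fixed grid with $N<Y$, different edges have different midpoints. Thus $a''$ adds $Y^{-4}\sum_et_eD_eD_e^*$ to the matrix, with independent $t_e$. Lemma \ref{lem:minami} applies with $n\le Y^d$, $m\le dY^d$, $\alpha=Y^{-4}$ and $\beta=4dY^{-2}$. The probability that any of these grids has a gap of at most $Y^{-3d-8}$ is therefore at most $16d^3/Y<1$. Fix an outcome with no such gap.

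On the grids with $N\ge Y$, adding $a''$ multiplies each eigenvalue by a factor in $[1,1+CY^{-4}]$. The gaps in $(0,X]$ thus remain at least $X^{-M_1}/4$. The lemma follows with $\tilde a=a'+a''$ and $M=(M_1+3)(3d+8)$.
\end{proof}

\begin{thm}\label{thm:dense}
The separated coefficients are dense in $\mathcal A$ with respect to $\|\cdot\|_{\Lip}$.
\end{thm}

\begin{proof}
Let $a^{(0)}\in\mathcal A$, and take $M,X_0$ from Lemma \ref{lem:split} for
\[
\mathcal B=\{a\in\mathcal A:a\succeq a^{(0)},\ \|a-a^{(0)}\|_{\Lip}\le1\}.
\]
Choose $X_1\ge X_0$ large and put $X_{l+1}=X_l^{M+2}$. Obtain $a^{(l)}$ from $a^{(l-1)}$ by applying the lemma with $X=X_l$. The sequence stays in $\mathcal B$ and increases to a limit $a$ with $\|a-a^{(l)}\|_{\Lip}\le2/X_{l+1}$ for all $l\ge0$.

An eigenvalue of $A_h(a)$ in $(0,X_l]$ exceeds the corresponding eigenvalue of $A_h(a^{(l)})$ by an amount between $0$ and $CX_l/X_{l+1}=CX_l^{-M-1}$. Hence, for every $N$, the eigenvalues of $A_h(a)$ in $(0,X_l]$ have gaps at least $X_l^{-M}/2$. If $X_{l-1}<\lambda_{j+1}\le X_l$ with $l\ge2$, it follows that
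\[
\lambda_{j+1}-\lambda_j\ge\tfrac12\lambda_{j+1}^{-M(M+2)} .
\]
If $\lambda_{j+1}\le X_1$, the gap is at least $X_1^{-M}/2$. Thus $a$ is separated, and $\|a-a^{(0)}\|_{\Lip}\le2/X_1$ is as small as we wish.
\end{proof}

\begin{rmk}
The function $\gamma$ is continuous on $\mathcal A$. By Theorems \ref{thm:rate} and \ref{thm:dense}, it is the largest continuous function on $\mathcal A$ for which Theorem \ref{thm:rate}(i) holds. For non-diagonal coefficients we have proved only Theorem \ref{thm:upper}, under assumption \eqref{eq:ell}. The lower bound concerns approximations from $\mathcal K_k$, and does not restrict preconditioned or rational methods.
\end{rmk}

\end{document}
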